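# Noisy Centers: Tight Worst-Case Bounds for Nearest Neighbor Search with One Level of Disjoint Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverted file splits a dataset into clusters and answers a query by scanning the clusters whose centers are closest. It is a standard index for vector search, and it underlies the sublinear secure protocol of SANNS. Its accuracy is usually established by experiment or under assumptions on the data.

We determine its worst-case exponent when each center may carry an additive bias, which amounts to one extra coordinate. Take any $n$ points in $\mathbb R^d$ with spread at most $\exp(n^{o(1)})$ and any cluster capacity $m$, and let $K=n/m$. We construct $Kn^{o(1)}$ random centers whose Voronoi cells each hold at most $m$ points. Fix any query, a data point at distance $r$ from it, and $c\ge1$, and put $\gamma=1-1/c^2$. With probability $1-o(1)$, that point lies in one of the $n^{o(1)}(K^{1-\gamma^2}+\nu)$ closest clusters, where $\nu$ counts the data points within distance $cr$ of the query.

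A variant with the groups and stash of SANNS finds a $c$-approximate nearest neighbor of any fixed query, with probability $1-o(1)$, using $n^{1/(1+\gamma^2)+o(1)}$ distance evaluations. Both exponents are optimal among one-level inverted files that store each point once. For such files we also show that a guarantee for all queries simultaneously is impossible at cost $n^{1-\Omega(1)}$.

## 1 Introduction

In *$k$-nearest neighbors search* ($k$-NNS), we preprocess a set $X\subset\mathbb R^d$ of $n$ points so that the $k$ points closest to a query $q$ can be found quickly. An *inverted file* [18] partitions $X$ into clusters and gives each a center. A query is compared with all centers, and then with the points in the closest few clusters.

This access pattern suits cryptography, because it needs one fixed batch of distances followed by one batch of memory reads. Chen, Chillotti, Dong, Poburinnaya, Razenshteyn and Riazi used it in SANNS [4], a secure $k$-NNS system that scales to ten million points. To hide which clusters are read, they bound the cluster size by running $k$-means repeatedly on the points of oversized clusters. The result is several *groups* of clusters and a *stash* that is always scanned. They measure accuracy on four datasets, and point to locality-sensitive hashing as a route to provable guarantees.

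We show that the inverted file itself has such guarantees, provided that its centers are chosen differently. The guarantee concerns *recall*, the quantity that SANNS measures: it bounds how many clusters must be scanned to retrieve a true neighbor. One index serves every distance scale and every approximation factor.

**Model.** We make no assumption on the distribution, separation or intrinsic dimension of the data. Our upper bounds have four qualifications.

1. Each center has a bias that is added to its squared distance. The centers are not centroids, and we prove no guarantee for $k$-means.
2. The *spread* $\Delta$, the ratio of the largest to the smallest distance in $X$, satisfies $\ln\Delta\le n^{o(1)}$. For $b$-bit integer coordinates, $\Delta\le2^b\sqrt d$.
3. The query is arbitrary but independent of the random construction. Theorem 4(b) shows that this cannot be dropped.
4. Arithmetic is exact and the bounds are asymptotic. We have not optimized the $n^{o(1)}$ factors and report no experiments.

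### 1.1 Specific Contributions

Let $n_q(R)$ be the number of data points within distance $R$ of $q$. Throughout, $\gamma=1-1/c^2$ and $K=n/m$. In the model above we prove the following.

- **Recall of a plain inverted file (Theorem 1).** There is a random Voronoi diagram with $Kn^{o(1)}$ cells, each containing at most $m$ points. With high probability, a point at distance $r$ from the query lies in one of the $n^{o(1)}(K^{1-\gamma^2}+n_q(cr))$ closest cells. The construction is told neither $r$ nor $c$.
- **Recall with groups (Theorem 2).** With $n^{o(1)}$ groups, the term $n_q(cr)$ improves to $n_q(cr)/m$.
- **Approximate search (Corollary 3).** Adding a stash gives $c$-approximate search at cost $n^{1/(1+\gamma^2)+o(1)}$. This is sublinear for every $c>1$. The exponent is $0.8$ at $c=\sqrt2$ and $0.64$ at $c=2$, and it tends to $1/2$.
- **Matching lower bounds (Theorem 4).** No choice of centers, biases, groups, stash and disjoint clusters improves either exponent in the worst case.

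### 1.2 Related Work

We know of no earlier guarantee for this index that covers arbitrary data and an arbitrary fixed query.

**Clustering-based indexes.** Chierichetti et al. [5] analyze cluster pruning under a generative model of the data. Cayton [3] analyzes a closely related index under a bounded expansion rate. Dong et al. [7] learn balanced partitions from the data. Tavenard, Jégou and Amsaleg [24] balance clusters heuristically with additive penalties, which are our biases. Conroy et al. [6] study balanced Voronoi partitions in connection with navigable graphs.

**Hashing.** Andoni and Razenshteyn [2] and Andoni et al. [1] reduce worst-case data to random-like data by recursive partitioning and recentering. With near-linear space, [1] answers approximate near neighbor queries in time $n^{1-\gamma^2+o(1)}$. This is faster than any one-level inverted file, by Theorem 4. However, that structure is an adaptively traversed tree, is built for a given $r$ and $c$, and promises only some point within distance $cr$. We obtain the same exponent in terms of the number of clusters, with one flat ranking, for the true neighbor, and for all $r$ and $c$. The use of Gaussian perturbations and entropy in this area is due to Panigrahy [21].

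**Information theory.** Our centers form a random codebook, as in rate-distortion theory [23]. We analyze them through stochastic localization [9, 10] and the identity between mutual information and estimation error [8, 11]. The martingale in Lemma 3 is the usual one for Hellinger integrals [17].

**Lower bounds.** Theorem 4(a) follows the hypercontractive method of [1, 19, 22], with a counting step that accounts for data-dependent centers.

### 1.3 Application to Secure $k$-NNS

The index of Corollary 3 has the format that the SANNS protocol takes as input: groups of clusters of bounded size, and a stash. With exact scores and exact top-$k$ selection, the corollary bounds the number of secure distance evaluations and the number of retrieved points. We do not analyze the truncation and approximate selection that SANNS uses as further optimizations, or the local work of its oblivious RAM. Later private search systems also rely on clustering [12, 25].

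## 2 Preliminaries

### 2.1 Inverted Files

A *center* is a pair $(z,\omega)\in\mathbb R^d\times\mathbb R$, with *score* $D(y)=\|y-z\|^2+\omega$. After a common shift of all biases, this is the squared distance from $(y,0)$ to $(z,\sqrt\omega)$ in $\mathbb R^{d+1}$. "Nearest" means smallest score, with ties broken by index.

An *inverted file* consists of a list of centers, a partition of $X$ into one possibly empty cluster per center, a partition of the centers into groups, and a quota for each group. In a group with quota $u$, the query scans the clusters of its $u$ nearest centers. A stash is a group with one center and quota one. The *cost* of a query is the number of centers plus the number of scanned points.

The file is *plain* if it has one group and each point belongs to its nearest center.

For $p\in X$, let $\operatorname{rank}_q(p)$ be the number of centers, over all groups, whose score at $q$ is at most that of $p$'s center. If every quota is at least $\operatorname{rank}_q(p)$, then $p$ is scanned.

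### 2.2 The Gaussian Channel

Fix $t>0$. For $x\in\mathbb R^d$, let $P_x$ be the law of the path $Z_s=sx+B_s$ for $0\le s\le t$, where $B$ is standard Brownian motion. Thus $Z_t/t$ is $x$ plus Gaussian noise of variance $1/t$ per coordinate. We write $\mathbb E_x$ for expectation under $P_x$. Define
$$\ell_x(s)=\exp\big(\langle x,Z_s\rangle-s\|x\|^2/2\big),\qquad S_Y(s)=\sum_{y\in Y}\ell_y(s).$$
An omitted time argument means $s=t$. By the Cameron–Martin formula, $P_x$ has density $\ell_x$ with respect to $P_0$. Hence the uniform mixture $P_Y$ of the laws $P_y$, $y\in Y$, has density $S_Y/|Y|$.

Under $P_Y$, the posterior probability at time $s$ that the source is $y$ equals $w_s(y)=\ell_y(s)/S_Y(s)$. Let $\mu_s=\sum_yw_s(y)y$ and $V_s=\sum_yw_s(y)\|y-\mu_s\|^2$. For every $q$,
$$\sum_{y\in Y}w_s(y)\|q-y\|^2=V_s+\|q-\mu_s\|^2.\tag{1}$$

### 2.3 Standard Inequalities

We use the following facts; see [13, 15, 20].

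- **Poincaré.** For a standard Gaussian vector $g$ and smooth Lipschitz $F$, $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2$.
- **Exponential martingale.** For bounded continuous adapted $v$, $\mathbb E_0\exp\big(\int_0^t\langle v_s,dZ_s\rangle-\frac12\int_0^t\|v_s\|^2ds\big)=1$.
- **Maximal inequality.** A continuous nonnegative martingale started at $a$ ever exceeds $b$ with probability at most $a/b$.
- **Hypercontractivity.** On $\{\pm1\}^d$, let $T_\gamma$ average over independent coordinate flips of probability $(1-\gamma)/2$. Then $\|T_\gamma f\|_a\le\|f\|_{1+\gamma^2(a-1)}$ for $a\ge1$.
- **Concentration on the cube.** If a set contains at least half of $\{\pm1\}^d$, then at most a $2e^{-\alpha^2d}$ fraction of the cube is at Hamming distance more than $\alpha d$ from it.

## 3 The Clustering Algorithm

Each center is a noisy copy of a random data point. The noise is tuned so that roughly $m$ points are plausible sources. The bias is chosen so that a query at distance $r$ from a point gives that point's center a score of at most about $r^2$.

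To see why few other centers score this low, reveal a center gradually as a path $Z_s$. Unless the posterior concentrates near $q$, the left side of (1) stays above about $(cr)^2$. The term $V_s/2$ integrates to the information revealed about the source, which is about $\ln K$. The rest must come from $\|q-\mu_s\|^2$, and this term makes a low score at $q$ exponentially unlikely.

We scale $X$ to have minimum distance $1$ and diameter $\Delta$, and use these parameters.

| Parameter | Value |
|---|---|
| $m$, $K$ | cluster capacity, and $n/m$ |
| $N$ | $\ln n$ |
| $\delta$ | $\max\{N^{-1/4},\ \ln\ln(3\Delta)/N\}$ |
| $\varepsilon$ | $\sqrt\delta$ |
| $\mathcal T$ | the values $\Delta^{-2}e^{i/(16N)}$, $i=0,1,\dots$, up to the first that is at least $16N$ |

The assumption on $\Delta$ gives $\varepsilon=o(1)$. We always take $n$ large. Then $n^\delta$ exceeds any fixed power of $N$ or $1/\varepsilon$, and $|\mathcal T|\le n^{2\delta}$. In the algorithm and the lemmas we assume $n^{3\delta}\le m\le n^{1-\varepsilon}$. Appendix B treats the other values of $m$.

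### 3.1 Choosing the Noise Level

For $x\in Q\subseteq X$, let $f_{Q,x}(t)=\mathbb E_x\ln(S_Q/\ell_x)$. It measures, on a logarithmic scale, how many points of $Q$ can be confused with $x$ at time $t$.

**Lemma 1.** *Let $\mu_t$ be the posterior mean for the set $Q$.*

1. *Under $P_x$, the variance of $\ln(S_Q/\ell_x)$ is at most $32N$.*
2. *$f_{Q,x}'(t)=-\frac12\mathbb E_x\|\mu_t-x\|^2\ge-16N/t$.*
3. *$f_{Q,x}(\Delta^{-2})\ge\ln|Q|-\frac12$, and $f_{Q,x}(t)\le1$ for $t\ge16N$.*

The proof is in Appendix A. It follows that $f_{Q,x}$ changes by at most $1$ between consecutive values in $\mathcal T$. If $|Q|>m$, some value in $\mathcal T$ therefore brings it within $1$ of $\ln m-2\delta N$.

### 3.2 Noisy Centers

As in SANNS, the algorithm works in stages and passes the points it has not handled to the next stage. It has two modes. Let $U$ be the set of remaining points, initially $X$.

| Mode | Reference set $Q$ | Margin $A$ | Stop when |
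|---|---|---|---|
| plain | $X$ | $0$ | $U$ is empty |
| grouped | the current $U$ | $\varepsilon N$ | $U$ has at most $m$ points |

**Algorithm 1 (one stage).**

1. For each $x\in U$, choose $t_x\in\mathcal T$ such that $f_{Q,x}(t_x)$ is within $3$ of $\ln m-2\delta N$. Let $t$ be the most frequent choice, and let $Y=\{x\in U:t_x=t\}$.
2. Put $H=\min\{|Y|,|Q|/m\}$. Draw $\lceil Hn^{6\delta}\rceil$ independent paths from $P_Y$.
3. Test each path using $W=\frac12\int_0^tV_s\,ds$, where $V_s$ is the posterior variance for $Y$. The path passes if $W\le\ln K+4\delta N$ and fails if $W>\ln K+5\delta N$. In between, any decision based on the path and independent coins is allowed.
4. Keep each passing path with probability $\psi/(HS_Y/|Y|)$, where
$$\psi=\min\{HS_Y/|Y|,\ S_Q/m\}.$$
5. For each kept path, create a center at $z=Z_t/t$ with score
$$D(y)=\frac2t\Big(\ln\frac{S_Q}{m\,\ell_y}-A\Big).$$
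The center *covers* $y$ if $\ell_y\ge S_Q/m$. Remove all covered points from $U$.

The score has the required form, since $-\frac2t\ln\ell_y=\|y-z\|^2-\|z\|^2$. A center covers at most $m$ points of $Q$, and it covers $y$ exactly when $D(y)\le-2A/t$.

A *run* performs stages until its stopping condition holds, but is cut off after $\lfloor n^{4\delta}\rfloor$ stages. It creates at most $2Kn^{10\delta}$ centers.

**Lemma 2.** *A run reaches its stopping condition with probability at least $1-1/n$.*

The proof is in Appendix A. If a run is cut off, we start again.

### 3.3 Balanced Clustering

**Plain mode.** All centers form one group, and each point joins its nearest center. Every point has score at most zero at some center, so its nearest center covers it. Each cluster therefore has at most $m$ points.

**Grouped mode.** The centers of each stage form a group. A point removed in a stage joins its nearest center of that stage. These centers share $t$ and $A$, so the nearest one covers the point, and again clusters have at most $m$ points. Any points left at the end form one last group with a single cluster. Its center is one of those points, with bias $-(1+1/\varepsilon)\Delta^2$.

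### 3.4 Putting It All Together

In the following statements, $X\subset\mathbb R^d$ is any set of $n$ points with $\ln\Delta\le n^{o(1)}$, and $1\le m\le n$ is an integer. The $o(1)$ terms depend only on $n$ and $\Delta$. The constructions take expected time $dn^{2+o(1)}$, counting arithmetic, elementary functions and random samples as unit operations. We defer the proofs to Appendix B.

**Theorem 1.** *There is a random plain inverted file with at most $Kn^{o(1)}$ centers and at most $m$ points per cluster, with the following property. For every fixed $q\in\mathbb R^d$, $p\in X$ and $c\ge1$, with probability at least $1-e^{-\sqrt{\ln n}}$,*
$$\operatorname{rank}_q(p)\le n^{o(1)}\Big(K^{1-\gamma^2}+n_q\big(c\|q-p\|\big)\Big).$$

For example, let $u=\lceil K^{1-\gamma^2}\rceil$, and suppose that the $u$-th neighbor of $q$ is more than $c$ times as far as the $k$-th. Then scanning $un^{o(1)}$ clusters gives expected recall $1-o(1)$ for the true $k$ nearest neighbors.

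**Theorem 2.** *There is a random inverted file with $n^{o(1)}$ groups, at most $Kn^{o(1)}$ centers and at most $m$ points per cluster, in which each point belongs to the nearest center of its group. For every fixed $q\in\mathbb R^d$, $p\in X$ and $c\ge1$, with probability at least $1-e^{-\sqrt{\ln n}}$,*
$$\operatorname{rank}_q(p)\le n^{o(1)}\Big(K^{1-\gamma^2}+\frac{n_q\big(c\|q-p\|\big)}m\Big).$$

When the second term is large, a random stash already contains approximate neighbors.

**Corollary 3.** *Fix $c>1$ and let $k\le(\ln n)^{O(1)}$. There is a random inverted file with a stash whose cost is $n^{1/(1+\gamma^2)+o(1)}$, even with all other clusters padded to a common size. For every fixed query, with probability $1-o(1)$, the $i$-th nearest scanned point is at most $c$ times as far as the $i$-th nearest point of $X$, for all $i\le k$.*

## 4 Lower Bounds

The next theorem applies to every inverted file in the sense of Section 2.1. The clusters need not be balanced, and points need not belong to their nearest centers.

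**Theorem 4.** *Fix $c>1$, $0<\kappa<1$ and $\eta>0$. For every large $n$ there is an $n$-point set $X\subset\{\pm1\}^d$, with $d=\lceil\ln^2n\rceil$, for which the following hold.*

*(a) Take any distribution over inverted files that have at most $n^\kappa$ centers and scan at most $n^{1-\kappa\gamma^2-\eta}$ points on every query. Some query has exactly one $c$-approximate nearest neighbor, and that point is scanned with probability $o(1)$.*

*(b) Take any inverted file that has at most $n^\kappa$ centers and scans at most $n/3$ points on every query. For some query, it scans no $c$-approximate nearest neighbor.*

The proof is in Appendix C. For $K=n^{\kappa}$, Theorems 1 and 2 scan $n^{1-\kappa\gamma^2+o(1)}$ points on the queries of part (a), so their exponent $1-\gamma^2$ is optimal. For $\kappa=1/(1+\gamma^2)$ we have $1-\kappa\gamma^2=\kappa$, so the exponent of Corollary 3 is optimal as well.

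## 5 Conclusions and Future Directions

For fixed queries and spread at most $\exp(n^{o(1)})$, a one-level inverted file with biased centers and disjoint clusters has worst-case cost exponent exactly $1/(1+\gamma^2)$. Several questions remain.

- Can a plain inverted file attain the additive term of Theorem 2? Can the dependence on the spread be removed?
- What is the exact trade-off when a point may be stored in several clusters, or when there are several levels of centers?
- Does normalizing scores by the total likelihood $S_Q$ improve recall at practical sizes?

## Appendix A. Proofs for the Construction

**Proof of Lemma 1.** Under $P_x$, write $Z_t=tx+\sqrt t\,g$ with $g$ standard Gaussian. Put
$$\sigma_y=t\|y-x\|^2,\qquad a_y=\ln(\ell_y/\ell_x)=\sqrt t\langle g,y-x\rangle-\sigma_y/2,\qquad F=\ln\sum_{y\in Q}e^{a_y}.$$
Since $a_x=0$, we have $w_t(y)\le\min\{1,e^{a_y}\}\le e^{a_y/2}$. Also $\mathbb Ee^{a_y/2}=e^{-\sigma_y/8}$. The function $\sigma e^{-\sigma/8}$ decreases for $\sigma\ge8$, so for $b\ge8$,
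$$\mathbb E\sum_{y:\,\sigma_y>b}w_t(y)\sigma_y\le nbe^{-b/8}.\tag{2}$$
Taking $b=16N$ and using convexity,
$$t\,\mathbb E\|\mu_t-x\|^2\le\mathbb E\sum_yw_t(y)\sigma_y\le32N.\tag{3}$$

We have $\nabla_gF=\sqrt t(\mu_t-x)$, so (3) and the Poincaré inequality give part 1.

Differentiating in $t$ with $g$ fixed gives
$$\partial_tF=\frac{\langle g,\mu_t-x\rangle}{2\sqrt t}-\frac12\sum_yw_t(y)\|y-x\|^2.$$
Gaussian integration by parts gives $\mathbb E\langle g,\mu_t-x\rangle=\mathbb E\operatorname{div}_g\mu_t=\sqrt t\,\mathbb EV_t$. Now (1) with $q=x$ gives the identity in part 2, and (3) gives the inequality.

For part 3, Jensen's inequality gives $F\ge\ln|Q|+|Q|^{-1}\sum_ya_y$, so $\mathbb EF\ge\ln|Q|-t\Delta^2/2$. In the other direction,
$$F\le2\ln\Big(1+\sum_{y\ne x}e^{a_y/2}\Big)\le2\sum_{y\ne x}e^{a_y/2}.$$
Hence $\mathbb EF\le2ne^{-t/8}\le1$ for $t\ge16N$. ∎

**Counting centers.** Condition on the past and on Step 1 of a stage. For any event $\mathcal E$ determined by the path, the expected number of kept paths in $\mathcal E$ equals
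$$\frac{\lceil Hn^{6\delta}\rceil}{H}\,I(\mathcal E),\qquad\text{where }I(\mathcal E)=\mathbb E_0[\psi\,\mathbf 1_{\rm pass}\mathbf 1_{\mathcal E}].\tag{4}$$
Since $H\ge1$, the first factor lies between $n^{6\delta}$ and $2n^{6\delta}$. Consequently, if $I(\mathcal E)\le I_0$ in every possible stage, a run creates at most $2n^{10\delta}I_0$ such centers in expectation.

**Proof of Lemma 2.** Consider one stage. Choose $x\in Y$ uniformly and draw a path from $P_x$. Let $G_x$ be the event that

- (i) $W\le\ln K+4\delta N$;
- (ii) $mn^{-3\delta}\le S_Q/\ell_x\le m$;
- (iii) $S_Y/|Y|\ge n^{-\delta}S_Q/|Q|$.

Apply Lemma 1(2) to the set $Y$. Since $w_s$ is the conditional law of $x$, we have $\mathbb E\|\mu_s-x\|^2=\mathbb EV_s$. Integrating from time $0$, where $f_{Y,x}=\ln|Y|$, gives
$$\mathbb EW=\mathbb E\ln\frac{|Y|\ell_x}{S_Y}=\mathbb E\ln\frac{|Q|\ell_x}{S_Q}+\mathbb E\ln\frac{S_Q/|Q|}{S_Y/|Y|}.$$
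The last ratio has mean $1$ under $P_Y$, so its expected logarithm is at most zero. By Step 1,
$$\mathbb EW\le\ln|Q|-\ln m+2\delta N+3\le\ln K+3\delta N.$$
By Markov's inequality, (i) holds with probability at least $\delta N/(\ln K+4\delta N)\ge\delta/2$.

By Lemma 1(1) and Chebyshev's inequality, (ii) fails with probability at most $32N/(\delta N-3)^2$. This is $O(\delta^2)$ because $\delta\ge N^{-1/4}$. By Markov's inequality for the same ratio as above, (iii) fails with probability at most $n^{-\delta}$.

The average of $P_x(G_x)$ over $Y$ is therefore at least $\delta/4$. So at least a $\delta/8$ fraction of $Y$ satisfies $P_x(G_x)\ge\delta/8$. Fix such an $x$.

On $G_x$ the path passes, and its center would cover $x$. We claim that also $\psi\ge n^{-4\delta}\ell_x$. By (ii), $S_Q/m\ge n^{-3\delta}\ell_x$. If $H=|Y|$, then $HS_Y/|Y|\ge\ell_x$. If $H=|Q|/m$, then (iii) gives $HS_Y/|Y|\ge n^{-\delta}S_Q/m$. This proves the claim, and so
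$$I(G_x)\ge n^{-4\delta}P_x(G_x)\ge n^{-5\delta}.$$
By (4) and independence of the paths, $x$ remains uncovered with probability at most $\exp(-n^\delta)$.

Take a union bound over points and stages. With probability at least $1-1/n$, every stage removes at least a fraction $\delta/(8|\mathcal T|)\ge n^{-3\delta}$ of $U$. The run then stops within $n^{3\delta}N+1\le\lfloor n^{4\delta}\rfloor$ stages. ∎

**Running time.** In Step 1, Lemma 1(1) and a median of means estimate each $f_{Q,x}(t)$ within $1$, with failure probability $n^{-3}$, from $O(N^2)$ samples. We choose the time whose estimate is closest to the target. Its true value is then within $3$ of the target.

In Step 3, the times $s\le\Delta^{-2}$ contribute at most $1/2$ to $W$. The remainder is $\frac12\int sV_s\,d\ln s$ over an interval of length at most $n^{2\delta}$. By (1) and (2), applied to $Y$ and the source of the path, $\mathbb E(sV_s-80N)_+\le n^{-8}$. So truncating $sV_s$ at $80N$ changes $W$ by at most $1$, except with probability $n^{-7}$.

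By Hoeffding's inequality [14], $n^{O(\delta)}$ random times estimate the truncated integral within $1$, except with probability $n^{-3}$. Comparing the estimate with $\ln K+4.5\delta N$ implements the test. The path need only be sampled at these times and at $t$.

A run uses $n^{1+o(1)}$ samples in all, each costing $O(nd)$, and the final assignment costs $dn^{2+o(1)}$. With probability at least $1-1/n$ all estimates are accurate, so the implementation can be coupled to agree with Algorithm 1. The bounds on cluster sizes and on the number of centers hold regardless of the estimates.

## Appendix B. Proofs for the Search Guarantees

The next two lemmas concern the centers created by one run. Put $\chi=1$ in plain mode and $\chi=1/m$ in grouped mode.

**Lemma 3.** *Fix $q\in\mathbb R^d$, $r\ge0$, $c\ge1$ and $\varepsilon\le\zeta\le1/3$. The expected number of centers with $D(q)\le(1+\zeta)r^2$ is at most*
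$$n^{O(\zeta)}\big(K^{1-\gamma^2}+\chi\,n_q(cr)\big).$$

*Proof.* If $\gamma<3\zeta$, the bound $2Kn^{10\delta}$ on all centers suffices. Otherwise put $\beta=\gamma-3\zeta$, $R=cr$ and $\Theta=(1+\zeta)r^2$. Then
$$(1-\beta)(1-\varepsilon)R^2=(1+3\zeta c^2)(1-\varepsilon)r^2\ge(1+3\zeta)(1-\zeta)r^2\ge\Theta.\tag{5}$$

Fix a stage. Let $\mathcal B$ be the event that, at some time $s\le t$, the posterior on $Y$ gives mass more than $\varepsilon$ to the points within distance $R$ of $q$. This mass is a martingale under $P_Y$, and it starts at most at $n_q(R)/|Y|$. By the maximal inequality,
$$I(\mathcal B)\le HP_Y(\mathcal B)\le\frac{H\,n_q(R)}{\varepsilon|Y|}.$$
We always have $H/|Y|\le1$. In grouped mode we also have $H/|Y|\le|U|/(m|Y|)\le n^{2\delta}/m$. Thus $I(\mathcal B)\le n^{3\delta}\chi\,n_q(R)$.

Now consider a passing path outside $\mathcal B$ with $D(q)\le\Theta$. By (1) and the test,
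$$\frac12\int_0^t\|q-\mu_s\|^2ds\ge\frac{(1-\varepsilon)R^2t}2-\ln K-5\delta N.\tag{6}$$
The condition $D(q)\le\Theta$ says that $S_Q/m\le\ell_qe^{A+t\Theta/2}$. Since $H\le K$ and a minimum is at most a weighted geometric mean,
$$\psi\le K^{1-\beta}e^{\beta(A+t\Theta/2)}\,(S_Y/|Y|)^{1-\beta}\ell_q^\beta.\tag{7}$$

Under $P_0$ we have $dS_Y(s)=S_Y(s)\langle\mu_s,dZ_s\rangle$. By Itô's formula,
$$\ln\frac{S_Y}{|Y|}=\int_0^t\langle\mu_s,dZ_s\rangle-\frac12\int_0^t\|\mu_s\|^2ds.$$
Let $v_s=(1-\beta)\mu_s+\beta q$. This process is bounded, and
$$\|v_s\|^2=(1-\beta)\|\mu_s\|^2+\beta\|q\|^2-\beta(1-\beta)\|q-\mu_s\|^2.$$
Its exponential martingale therefore gives
$$\mathbb E_0\Big[(S_Y/|Y|)^{1-\beta}\,\ell_q^\beta\,\exp\Big(\frac{\beta(1-\beta)}2\int_0^t\|q-\mu_s\|^2ds\Big)\Big]=1.\tag{8}$$
Combining (6), (7) and (8),
$$I\big(\{D(q)\le\Theta\}\setminus\mathcal B\big)\le K^{1-\beta}e^{\beta A}(Kn^{5\delta})^{\beta(1-\beta)}\exp\Big(\frac{\beta t}2\big[\Theta-(1-\beta)(1-\varepsilon)R^2\big]\Big).$$
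By (5), the last factor is at most $1$ for every $t$. The bound is thus at most $K^{1-\beta^2}n^{\varepsilon+5\delta}$. Finally $\beta^2\ge\gamma^2-6\zeta$, and (4) completes the proof. ∎

**Lemma 4.** *Fix $p\in X$ and $q\in\mathbb R^d$, and let $r=\|q-p\|$. With probability at least $1-n^{-\delta}$, every center that covers $p$ satisfies*
$$D(q)\le r^2+10\varepsilon r\sqrt{N/t}-2A/t,$$
*where $t$ is the time used in its stage.*

*Proof.* If a center covers $p$, then $\psi\le S_Q/m\le\ell_p$. So for every event $\mathcal E$,
$$I\big(\{\text{covers }p\}\cap\mathcal E\big)\le P_p\big(\{\text{covers }p\}\cap\mathcal E\big).\tag{9}$$
Under $P_p$, the variable $\langle q-p,p-z\rangle$ is a centered Gaussian of variance $r^2/t$. It exceeds $5\varepsilon r\sqrt{N/t}$ with probability at most $n^{-25\delta/2}$. By (4), the run creates a covering center for which this happens with probability at most $2n^{10\delta-25\delta/2}\le n^{-\delta}$. For every other covering center, use $D(p)\le-2A/t$ and
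$$D(q)=D(p)+r^2+2\langle q-p,p-z\rangle.\qquad∎$$

**Other values of $m$.** If $m<n^{3\delta}$, make every point its own center, with bias zero. There are $n\le Kn^{3\delta}$ centers and $\operatorname{rank}_q(p)=n_q(\|q-p\|)$, so both theorems hold. If $m>n^{1-\varepsilon}$, replace $m$ by $\lfloor n^{1-\varepsilon}\rfloor$. This changes the bounds by a factor $n^{O(\varepsilon)}$.

In both proofs below, the structural claims were established in Section 3. We bound the probability that a completed run violates the rank bound by $O(n^{-\delta})$. Estimation errors add at most $1/n$, and conditioning on completion at most doubles the total. The result is below $e^{-\sqrt N}$, because $\delta N\ge N^{3/4}$.

**Proof of Theorem 2.** Use grouped mode and let $r=\|q-p\|$. Suppose first that $p$ is removed in some stage, so that its center covers it. Apply Lemma 4 with $A=\varepsilon N$ and maximize over $v=\sqrt{N/t}$:
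$$D(q)\le r^2+10\varepsilon rv-2\varepsilon v^2\le(1+13\varepsilon)r^2.$$
If $p$ is in the last cluster, then
$$D(q)\le(r+\Delta)^2-(1+1/\varepsilon)\Delta^2\le(1+\varepsilon)r^2.$$
So $\operatorname{rank}_q(p)$ is at most one more than the count in Lemma 3 with $\zeta=13\varepsilon$. By Markov's inequality, that count exceeds $n^\delta$ times its bound with probability at most $n^{-\delta}$. ∎

**Proof of Theorem 1.** Use plain mode and let $r=\|q-p\|$. There is now no margin, so we first show that the center of $p$ is not too noisy.

Let $M=\lceil mn^\varepsilon\rceil\le n$, and let $R_0>0$ be the least radius with $n_p(R_0)\ge M$. Fewer than $M$ points are at distance less than $R_0$ from $p$. Let $\bar y$ be the mean of the points within distance $R_0$ of $p$. Under $P_p$, with $Z_t=tp+\sqrt t\,g$, Jensen's inequality gives
$$\ln(S_X/\ell_p)\ge\ln M+\sqrt t\langle g,\bar y-p\rangle-tR_0^2/2.$$
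Suppose that $tR_0^2\le\varepsilon N$. Covering $p$ then forces $\sqrt t\langle g,\bar y-p\rangle\le-\varepsilon N/2$. This Gaussian has variance at most $\varepsilon N$, so the probability is at most $n^{-\varepsilon/8}$. By (9) and (4), the run creates such a covering center with probability at most $2n^{10\delta-\varepsilon/8}\le n^{-\delta}$.

Put $\xi=\varepsilon^{1/4}$. By Lemma 4, except with probability $2n^{-\delta}$, the center of $p$ therefore satisfies
$$D(q)\le\Theta:=r^2+10\xi^2rR_0.$$
The value $\Theta$ is not random. We bound the expected number of centers with score at most $\Theta$ at $q$.

*Case 1: $r\ge\xi R_0$.* Then $\Theta\le(1+10\xi)r^2$, and Lemma 3 applies with $\zeta=10\xi$.

*Case 2: $r<\xi R_0$.* Then $\Theta\le2\xi^2R_0^2$. Fix a stage and let $\mathcal E=\{D(q)\le\Theta\}$. On $\mathcal E$ we have $\psi\le S_X/m\le\ell_qe^{t\Theta/2}$.

If $tR_0^2\le N/\xi$, this gives $I(\mathcal E)\le e^{t\Theta/2}\le n^\xi$.

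If $tR_0^2>N/\xi$, we use $I(\mathcal E)\le\frac1m\sum_{y\in X}\mathbb E_0[\ell_y\mathbf 1_{\mathcal E}]$. The points with $\|y-p\|<R_0$ contribute at most $M/m\le2n^\varepsilon$. Every other point has $\|y-q\|\ge R_0/2$, and on $\mathcal E$ it satisfies $\ell_y\le S_X\le m\ell_qe^{t\Theta/2}$. Hence
$$\mathbb E_0[\ell_y\mathbf 1_{\mathcal E}]\le\sqrt m\,e^{t\Theta/4}\,\mathbb E_0\sqrt{\ell_y\ell_q}=\sqrt m\,e^{t\Theta/4-t\|y-q\|^2/8}\le\sqrt m\,e^{-tR_0^2/64}.$$
Together these points contribute at most $n^{1-1/(64\xi)}\le1$. By (4), the expected count in Case 2 is $n^{O(\xi)}$.

In both cases the expected count is at most $n^{O(\xi)}(K^{1-\gamma^2}+n_q(cr))$. Markov's inequality finishes the proof as before. ∎

**Proof of Corollary 3.** Let $\rho=1/(1+\gamma^2)$ and apply Theorem 2 with $m=\lceil n^{1-\rho}\rceil$. Move each point to the stash independently with probability $1/m$. If more than $2K$ points are selected, which has probability $e^{-\Omega(K)}$, leave the stash empty.

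Give every group the quota that Theorem 2 yields when $n_q(c\|q-p\|)=8kNm$. This quota is $n^{o(1)}K^{1-\gamma^2}$. With clusters padded to size $m$, the cost is
$$n^{o(1)}\big(K+mK^{1-\gamma^2}\big)=n^{\rho+o(1)}.$$

Let $r_i$ be the distance from $q$ to its $i$-th nearest neighbor. If $n_q(cr_i)\le8kNm$, then each of the first $i$ neighbors is scanned, except with probability $e^{-\sqrt N}$. Otherwise a Chernoff bound shows that at least $k$ points within distance $cr_i$ are selected for the stash, except with probability $1/n$. A union bound over these $O(k)$ events completes the proof. ∎

## Appendix C. Proofs of the Lower Bounds

**Proof of Theorem 4.** Draw $x_1,\dots,x_n$ independently and uniformly from $\{\pm1\}^d$. Write $\operatorname{vol}$ for the uniform measure on the cube, and let $L=\lfloor n^\kappa\rfloor$.

*Counting routers.* For an inverted file, let $A_j$ be the set of queries in the cube that scan cluster $C_j$. Call the list of these sets the *router*.

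A router is determined by the groups, the quotas and the signs of all differences $D_i(q)-D_j(q)$. These differences are at most $s=L^22^d$ linear forms in the at most $v=L(d+1)$ variables $(z_j,\ \omega_j+\|z_j\|^2)$. An arrangement of $s$ hyperplanes in $\mathbb R^v$ has at most $(2s+1)^v$ faces [16], which bounds the number of sign patterns. Groups and quotas contribute a factor $\exp(O(L\ln L))$. There are therefore $\exp(o(n))$ routers.

Associate with each router a function $F$ from the cube to $[0,1]$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
$$\frac1n\sum_iF(x_i)\le\mathbb EF+o(1)\quad\text{for all routers simultaneously.}\tag{10}$$
We use this for two choices of $F$.

If a file scans at most $w$ points on every query, then $\sum_j|C_j|\operatorname{vol}(A_j)\le w$. Hence, for any $\theta>0$,
$$\text{the clusters with }\operatorname{vol}(A_j)>\theta\text{ hold at most }w/\theta\text{ points.}\tag{11}$$

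*Part (a).* Choose $\gamma'\in(\gamma,1)$ with $\kappa\gamma'^2\le\kappa\gamma^2+\eta/4$, and put $\theta=n^{-\kappa\gamma^2-\eta/2}$. Define
$$F=\max_{j:\ \operatorname{vol}(A_j)\le\theta}T_{\gamma'}\mathbf 1_{A_j},$$
where an empty maximum is zero. For $a\ge1$ and $a'=1+\gamma'^2(a-1)$, hypercontractivity gives
$$\mathbb EF^a\le L\theta^{a/a'}\le n^{\kappa-(\kappa\gamma'^2+\eta/4)a/a'}.$$
As $a\to\infty$, the ratio $a/a'$ tends to $1/\gamma'^2$. The exponent is therefore negative for a large constant $a$. Thus $\mathbb EF=o(1)$, uniformly over routers.

Choose $i$ uniformly, and obtain $q$ from $x_i$ by flipping each coordinate with probability $(1-\gamma')/2$. By (11), at most $n^{1-\eta/2}$ points lie in clusters with $\operatorname{vol}(A_j)>\theta$. Any other $x_i$ is scanned with probability at most $F(x_i)$. By (10), every admissible file scans $x_i$ with probability $o(1)$ over the choice of $(i,q)$.

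Since $d/\ln n\to\infty$, Hoeffding's inequality shows that, with probability $1-o(1)$ over $(X,i,q)$,
$$\|q-x_i\|^2\le(2(1-\gamma')+o(1))d\quad\text{and}\quad\|q-x_j\|^2\ge(2-o(1))d\ \text{ for all }j\ne i.$$
Because $c^2(1-\gamma')<1$, the point $x_i$ is then the only $c$-approximate nearest neighbor. By Markov's inequality, all but an $o(1)$ fraction of datasets have this property with probability $1-o(1)$ over $(i,q)$. For such a dataset that also satisfies (10), averaging over the random file and over $(i,q)$ yields the required query.

*Part (b).* With probability $1-o(1)$, all pairwise distances in $X$ are at least $\sqrt d$. In particular, the points are distinct. Fix $\alpha>0$ with $2(c+1)\sqrt\alpha<1$. A query within Hamming distance $\alpha d$ of $x_i$ is within Euclidean distance $2\sqrt{\alpha d}$ of it. By the triangle inequality, $x_i$ is its only $c$-approximate nearest neighbor.

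Let $F(x)=1$ if the Hamming ball of radius $\alpha d$ around $x$ lies inside some $A_j$ with $\operatorname{vol}(A_j)\le1/2$, and let $F(x)=0$ otherwise. Concentration on the cube, applied to the complements of these sets, gives $\mathbb EF\le2Le^{-\alpha^2d}=o(1)$. By (10), only $o(n)$ data points have $F(x_i)=1$.

By (11), at least $n/3$ points lie in clusters with $\operatorname{vol}(A_j)\le1/2$. One of them has $F(x_i)=0$, so some query in its Hamming ball does not scan its cluster. That query receives no $c$-approximate nearest neighbor.

All the required properties of $X$ hold together with probability $1-o(1)$, so one dataset satisfies both parts. ∎
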